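# How Often to Audit in Contextual Social Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In the contextual social bandit of Ghasemi and Crowley, an agent learns from evaluators who are accurate in some contexts and biased in others, and a fraction $p$ of its rounds is audited. We ask how many audits are needed when lies are *rare*. All evaluators may lie at once, but only on an unknown region of probability $\mu$ from a class of VC dimension $V$. For $d$-dimensional linear rewards and a fixed number of arms, we determine the minimax regret up to logarithmic factors, jointly in the horizon $T$, in $d,V,\mu,p$, and in the bias tolerance. For half-space regions, the regret $\tilde O(\sqrt{dT})$ of honest feedback survives when random audits are as frequent as lies, $p\approx\mu$. If the agent chooses its audits, $p\approx\mu^2$ suffices. Both thresholds are sharp up to logarithms whenever lies are frequent enough to matter. For richer classes, the complexity of the region is free at first. It then raises the regret as $V^{1/4}$ under random audits and as $V^{1/3}$ under chosen audits, until combining evaluators with audits gives no advantage.

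## 1 Introduction

A system trained on human or model feedback optimizes what its evaluators say [2]. Evaluators can be systematically wrong, for example by favoring answers that agree with the user [3]. Checking them against ground truth is expensive, so anyone who deploys such a system has to decide how often to check.

Ghasemi and Crowley [1] model this with evaluators whose reliability depends on the context. They state a lower bound of order $\mu T$ for agents without audits, where $\mu$ is the probability of the region in which the feedback misleads. They also state an upper bound $\tilde O(\sqrt{VT/p}+d\sqrt T+\epsilon T)$ for audit rate $p$ and bias tolerance $\epsilon$. The upper bound does not involve $\mu$, so it is the same whether the evaluators lie on half of the contexts or on one in a million. For half-spaces, where $V=d+1$, it is no smaller than
$$S=\sqrt{dT/p},$$
the regret of a linear bandit algorithm [4] that learns from the audits alone.

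When lies are rare, the agent can tolerate them and pay about $\mu T$, or ignore the evaluators and pay $S$. For corruption limited only by a budget, the known guarantee with verification is the minimum of these two costs [6]. We ask whether lies that are *tied to contexts* allow more: **how does the audit rate we need depend on how rare and how complex the lies are?**

We answer this for the whole parameter range. Put $\gamma=\frac12$ if audits arrive at random, and $\gamma=1$ if the agent chooses them. Define
$$W=\sqrt{\mu VT},\qquad \Phi=\min\Big\{\sqrt d\,W,\ \big(SW^{2\gamma}\big)^{1/(1+2\gamma)}\Big\}.$$
Up to logarithmic factors, the minimax regret is
$$\boxed{\ \Psi=\sqrt{dT}+\min\Big\{S,\ \ \epsilon T+\min\big\{\mu T,\ \mu^{\gamma}S+\Phi\big\}\Big\}.\ }\tag{1}$$
The term $\mu^\gamma S$ is paid even by an agent who is told where the evaluators lie. The term $\Phi$ is the price of not being told.

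**Contributions.**

1. **A lower bound for hidden lies (Section 3).** Every agent has regret $\tilde\Omega(\Psi)$ (Theorem 1). The main step shows that a lying region stays invisible even to an agent who adaptively selects the contexts it explores.
2. **An algorithm that needs no trust labels (Section 4).** TACE locates the lies from the reports themselves. It uses audits only to limit the damage a lie can do.
3. **A matching upper bound (Section 5).** TACE has regret $\tilde O(\Psi)$ for every context distribution (Theorem 4).
4. **Audit thresholds (Section 6).** For half-spaces, the critical audit rates are $\mu$ and $\mu^2$. They persist when each evaluator is unreliable on a large region and only the hostile majority is rare.

## 2 Related Work

**Contextual social bandits.** The model, the trust regions and the random audits come from [1]. The upper bound there assumes that each audit reveals, with constant advantage, whether an evaluator is trustworthy in the current context. We do not assume this, since a noisy reward says little about a small bias. Our lower bound therefore does not contradict that theorem.

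**Corrupted bandits.** Regret under a corruption budget is well studied [7, 8, 9], as is Huber contamination in contextual bandits [10]. The closest work is by Rangi et al. [6]. For multi-armed bandits with corruption $C$ and $A$ chosen verifications, they obtain excess regret $\tilde O(\min\{C,T/\sqrt A\})$. With $C=\mu T$, this is $T$ times the *minimum* of $\mu$ and $A^{-1/2}$. For half-space regions we obtain $T\mu\sqrt{d/A}$, which involves their *product*. Corollary 2 shows that such a product is impossible without structure. Clipping an untrusted estimate to a verified one is an idea from [6].

**Untrusted data with a few trusted labels.** Semi-verified learning [11] combines a large untrusted sample with a small trusted one. Prediction-powered inference [12] corrects a proxy using verified outcomes. Recent work studies selective audits in best-arm identification [13] and in Gaussian process bandits [14]. We know of no earlier minimax rate in terms of the probability and complexity of the region where the proxy fails.

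**Techniques we borrow.** Elimination by accuracy levels follows [5, 4], and our removal of high-leverage points follows Dunagan and Vempala [15]. The estimator combines Huber's clipped score [16] with a tournament, as in [17]. The leave-one-out step is in the style of [18]. The lower bound adapts Wyner's soft-covering idea [19] to adaptive sampling, and uses an exploration trade-off of the kind in [20].

## 3 Problem Formulation

An instance has the following parts.

- Contexts $x_t$ are i.i.d. from an unknown law $\mathcal D$ on a subset $\mathcal X$ of the unit ball of $\mathbb R^d$.
- There are $K$ arms. The latent reward is $R^*(x,a)=\theta_a^\top x\in[0,1]$ on $\mathcal X$, with $\|\theta_a\|_2\le T$.
- There are $M$ evaluators. After playing $a_t$, the agent sees a vector of reports drawn from a fixed law given $(x_t,a_t)$. Evaluator $i$ reports $y_{t,i}=R^*(x_t,a_t)+\beta_i(x_t,a_t)+\eta_{t,i}$, where $\eta_{t,i}$ is centered and $1$-sub-Gaussian. Different evaluators' noises may be dependent.

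The latent regret is $\mathbb E\sum_{t\le T}[\max_aR^*(x_t,a)-R^*(x_t,a_t)]$.

**Definition 1 (Rare lies).** Let $\mathcal H$ be a class of subsets of $\mathbb R^d$. An instance is *$(\mathcal H,\mu,\epsilon)$-admissible* if every evaluator $i$ has a region $U_i\in\mathcal H$ with $\mathcal D(U_i)\le\mu$ such that $|\beta_i(x,a)|\le\epsilon$ for all $x\notin U_i$ and all $a$. Inside $U_i$ the bias is arbitrary.

**Definition 2 (Audits).** An audit returns $z_t\sim\mathrm{Bernoulli}(R^*(x_t,a_t))$, conditionally independent of the reports.

- *Random audits* ($\gamma=\frac12$) occur independently with probability $p$, after the action is played.
- *Chosen audits* ($\gamma=1$) are requested by the agent after it sees the reports. Their expected number must be at most $pT$ on every admissible instance.

The minimax regret is
$$\mathcal R^*=\sup_{\mathcal H:\ \mathrm{VC}(\mathcal H)\le V}\ \ \inf_{\text{agent}}\ \ \sup_{\text{admissible instance}}\ \text{latent regret}.$$
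Throughout, $K,d\ge2$, $M,V\ge1$, $T\ge32d$, $p\in(0,1]$ and $\mu,\epsilon\in[0,1]$. We make the usual measurability assumptions on $\mathcal H$. Our $V,p,\mu,\epsilon$ play the roles of $d_{VC},p_{\rm aud},\mu_{\rm dec},\epsilon_{\rm tol}$ in [1].

### 3.1 The Cost of a Hidden Lie

We build instances in which the evaluators conceal a good action. They under-report it on a thin set of contexts, by exactly enough that its average report looks like that of a bad action.

**Theorem 1 (Lower bound).** *There is a universal $c>0$ such that $\mathcal R^*\ge c\,\Psi/\sqrt{\log T}$ in both audit models. This holds even if the agent knows $\mathcal D$.*

*Proof.*

**Construction.** Fix integers $k,m,J\ge1$ and positive reals $\omega,\rho,\Delta$ with
$$km\le d-1,\qquad 32/T\le\omega\le 1/(km),\qquad 8\Delta\le\rho\le1 .$$
There are $km$ *cells*, arranged in $k$ groups of $m$. Each round draws a label $u\in\{0,1\}^J$ with independent $\mathrm{Bernoulli}(\rho)$ coordinates. Independently, it falls in each cell $c$ with probability $\omega$, and the context is then
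$$x=\big(e_c+e_d\textstyle\sum_j2^{-j}u_j\big)/\sqrt2 .$$
With the remaining probability, $x=0$.

All evaluators report the same random bit. In every cell, the arms other than arm 1 have reward $\frac12$ and are reported honestly. Put $b=\frac12-\Delta$. Cells are of two types.

- In a *plain* cell, arm 1 has reward $b$ and is reported honestly.
- In a cell *planted with key $j$*, arm 1 has reward $\frac12+\Delta$. Its report has mean $\frac12+\Delta-2\Delta u_j/\rho$, so it is honest unless $u_j=1$.

These rewards are linear, with $\|\theta_a\|_2\le\sqrt{2d}\le T$. Under our prior the groups are independent. With probability $\frac12$ a group is entirely plain. Otherwise one uniformly chosen cell in it is planted with a uniformly chosen key.

Let $c_0$ be a small constant and $C_0$ a large one. Consider the conditions

- **(A)** $\Delta^2\le c_0m/(p\omega T)$ for random audits, or $\Delta^2\le c_0km/(pT)$ for chosen audits;
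- **(H)** either $\rho=1$, or both $\log J\ge C_0\log T$ and $\Delta^2\le c_0m\rho\log J/(\omega T)$.

We show that (A) and (H) imply
$$\text{Bayes regret}\ \ge\ k\omega T\Delta/16. \tag{2}$$

**Reduction to testing.** Put $n=\omega T/(4m)$. Let $N_c$ count the pulls of arm 1 in cell $c$, and call the first $\lfloor n\rfloor$ of them *early*.

Fix a group and the configuration of the other groups. Let $P_0$ be the law of the transcript when the group is plain. Let $P_c$ be the law when cell $c$ gives planted feedback, with a uniform key, at early pulls and plain feedback afterwards. Feedback at later pulls cannot affect the event $\{N_c\le n\}$. So this event has the same probability under $P_c$ as when $c$ is really planted.

Write $q_c=P_0(N_c\le n)$ and $\delta_c=\mathrm{TV}(P_0,P_c)$. If the group is plain, its expected regret is at least $\Delta n\sum_c(1-q_c)$. By Chebyshev's inequality, cell $c$ is visited at least $\omega T/2$ times with probability at least $\frac78$. So if $c$ is planted, the expected regret there is at least $\frac14\Delta\omega T(q_c-\delta_c-\frac18)$. Averaging over the prior cancels $q_c$ and gives
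$$\text{Bayes regret}\ \ge\ \tfrac18k\omega T\Delta\big(\tfrac78-\bar\delta\big), \tag{3}$$
where $\bar\delta$ averages $\delta_c$ over all cells and configurations. It remains to show $\bar\delta\le\frac14$. We pass from $P_0$ to $P_c$ through the law $Q$ in which early pulls in $c$ have planted *audits* and plain *reports*.

**The audits are too few.** Let $\alpha_c$ be the expected number of audited early pulls in $c$ under $P_0$. We have $\mathrm{kl}(\frac12-\Delta\,\|\,\frac12+\Delta)\le18\Delta^2$. The chain rule and Pinsker's inequality give $\mathrm{TV}(P_0,Q)\le3\Delta\sqrt{\alpha_c}$.

For random audits, $\alpha_c\le pn$. For chosen audits, the average of $\alpha_c$ is at most $2pT/(km)$, because each group is plain with probability $\frac12$. By (A) and Jensen's inequality, the average of $\mathrm{TV}(P_0,Q)$ is at most $\frac18$.

**The reports hide the key.** We show that $\mathrm{TV}(Q,P_c)\le\frac18$. If $\rho=1$, the two laws coincide. Otherwise let $I_t$ indicate an early pull in $c$, and put
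$$\xi_{j,t}=2\Delta(1-u_{t,j}/\rho),\qquad \zeta_t=\frac{y_t-b}{b(1-b)}.$$
Given the past, the $\xi_{j,t}$ are independent over $j$, centered, and bounded by $\frac14$. Their variance is $v\le4\Delta^2/\rho$. At an early pull under $Q$, the variable $\zeta_t$ is conditionally centered with variance at most $5$.

Write $P_c=\frac1J\sum_jP^j$, where $P^j$ uses key $j$. The likelihood ratio of $P^j$ to $Q$ after $t$ rounds is
$$L_{j,t}=\prod_{t'\le t}(1+I_{t'}\xi_{j,t'}\zeta_{t'}).$$
The agent may focus its exploration on keys that look likely, so we stop each key before it becomes likely. Put $\Lambda=J^{1/4}$, and let $\tau_j$ be the first $t$ with $L_{j,t}\ge\Lambda$, or $T$ if there is none. Let $\tilde P^j$ have density $L_{j,\tau_j}$ with respect to $Q$. The weights $\bar L_{j,t}=L_{j,t-1}\mathbf 1\{t\le\tau_j\}$ are predictable and at most $\Lambda$.

The stopped mixture has density $Z=\frac1J\sum_jL_{j,\tau_j}$. By orthogonality of martingale increments,
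$$\mathbb E_Q(Z-1)^2\le5\sum_t\mathbb E_Q\Big(\frac1J\sum_j\bar L_{j,t}\xi_{j,t}\Big)^2\le\frac{5T\Lambda^2}{J}. \tag{4}$$

Next we bound the effect of stopping. The laws $P^j$ and $\tilde P^j$ agree up to time $\tau_j$, so
$$\mathrm{TV}(P^j,\tilde P^j)\le\pi_j:=\tilde P^j(L_{j,\tau_j}\ge\Lambda).$$
Using $L\log L\ge-1$, and then the chain rule with $\mathrm{kl}(b+\xi\,\|\,b)\le5\xi^2$,
$$\pi_j\log\Lambda-1\le\mathrm{KL}(\tilde P^j\|Q)\le5\sum_t\mathbb E_Q\big[\bar L_{j,t}I_t\xi_{j,t}^2\big].$$
Split $\xi_{j,t}^2=v+(\xi_{j,t}^2-v)$. For the first part,
$$\sum_t\mathbb E_Q[\bar L_{j,t}I_t]=\mathbb E_{\tilde P^j}\sum_{t\le\tau_j}I_t\le n .$$
For the second part, average over $j$, take absolute values and drop $I_t$. Independence over $j$ gives
$$\mathbb E_Q\Big|\frac1J\sum_j\bar L_{j,t}(\xi_{j,t}^2-v)\Big|\le\frac{\Lambda}{\sqrt J}.$$
Combining these bounds with (4),
$$\mathrm{TV}(Q,P_c)\le\sqrt{5T}\,J^{-1/4}+\frac{4}{\log J}\Big(\frac{20n\Delta^2}{\rho}+5TJ^{-1/4}+1\Big).$$
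By (H) this is at most $\frac18$, which proves (2).

**Choice of parameters.** We have
$$\Psi\le\min\{S,\epsilon T\}+\sqrt{dT}+\min\{\mu T,\mu^\gamma S\}+\min\{\mu T,S,\Phi\},$$
and we treat each nonzero term in turn. In cases (i)–(iii), take $k=d-1$ and $m=\rho=J=1$.

(i) Take $\omega=1/k$, and let $\Delta$ be a small multiple of $\min\{\epsilon,S/T\}$. The bias is at most $2\Delta\le\epsilon$, so $\mathcal H=\{\emptyset\}$ suffices. Then (2) gives the first term.

(ii) Take $\omega=1/k$, let $\Delta$ be a small multiple of $\sqrt{d/T}$, and make the reports honest in planted cells too. An early pull yields at most two independent bits, so $\delta_c\le3\Delta\sqrt{2n}\le\frac14$. Then (3) gives the second term.

(iii) If $\mu T\le32d$, the third term is $O(\sqrt{dT})$. Otherwise take $\omega=\mu/k$, and let $\mathcal H$ consist of one set, the union of the cells. With the largest $\Delta\le\frac18$ allowed by (A), the bound (2) is of order $\min\{\mu T,\mu^\gamma S\}$.

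(iv) Put $m_*=(S/W)^{2/(1+2\gamma)}$. Then
$$m_*^{-\gamma}S=\sqrt{m_*}\,W,\qquad \Phi=\sqrt{\min\{d,m_*\}}\;W,$$
and therefore
$$\Phi\le\mu^\gamma S\ \text{ if }m_*\ge1/\mu,\qquad \Phi\le\sqrt{VT}\ \text{ if }m_*<1/\mu. \tag{5}$$
So (ii) and (iii) cover the fourth term, up to a factor $O(\sqrt{\log T})$, unless $m_*<1/\mu$ and $V\ge4C_0d\log T$. In that case take
$$m=\max\{1,\min\{d-1,\lfloor m_*\rfloor\}\},\quad k=\Big\lfloor\frac{d-1}{m}\Big\rfloor,\quad \omega=\frac1{km},\quad\rho=\mu m,\quad J=\lfloor2^{V/(2k)}\rfloor .$$
Then $\rho\le1$, $km\ge d/4$ and $\log J\ge V/(4k)\ge C_0\log T$.

Let $\mathcal H$ be the family of lying regions that the prior can produce. Each has probability at most $k\omega\rho=\mu$. There are at most $(1+mJ)^k\le2^V$ of them, so $\mathrm{VC}(\mathcal H)\le V$. Conditions (A), (H) and $8\Delta\le\rho$ hold when $\Delta$ is a small multiple of
$$\min\big\{\mu m,\ m^{1-\gamma}S/T,\ m^{3/2}W/T\big\}.$$
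Since $k\omega=1/m$, the bound (2) is of order
$$\min\{\mu T,\ m^{-\gamma}S,\ \sqrt m\,W\}. \tag{6}$$
Finally $\frac12\min\{d,m_*\}\le m\le\max\{1,m_*\}$, so (6) is at least $\min\{\mu T,S,\Phi\}/\sqrt2$. ∎

**Interpretation.** The adversary conceals a good action in one cell out of every $m$. A larger $m$ harms fewer contexts, so audits contain the damage more cheaply. This is the term $m^{-\gamma}S$. A larger $m$ also concentrates the lying budget, so a larger gap can be hidden from the reports. This is the term $\sqrt m\,W$. The adversary balances the two, and $\Phi$ is the result.

**Corollary 2 (Unstructured lies).** *If $V\ge\mu T$, then $\mathcal R^*\ge c\min\{\mu T,S\}/\sqrt{\log T}$.*

Indeed, $W\ge\mu T$ in this case, and $\Phi\ge\min\{S,W\}$ always.

## 4 Methodology: TACE

In the hard instances, locating the lies takes about $V$ bits, which is too much to learn from audits. TACE (**T**rimmed, **A**udit-**C**lipped **E**limination) leaves that task to the reports. It takes a target regret $B$ as input. It reads only the first evaluator, so we write $y_t=y_{t,1}$ and $\eta_t=\eta_{t,1}$.

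**Phases and levels.** Phase $j=0,1,\dots$ lasts $n_j=B2^j$ rounds, and the run stops at round $T$. During phase $j$, every context has a level $\ell_j(x)\le j$ and a set $A_j(x)$ of active arms. The agent plays uniformly on $A_j(x_t)$. A fair coin then decides whether the round's feedback is *kept* or *discarded*. Contexts are always stored.

Put $\Delta_\ell=2^{-\ell}$. A round at level $\ell$ is audited independently with probability
$$p_\ell=p\quad\text{(random audits)},\qquad p_\ell=\min\Big\{1,\frac{pT\Delta_\ell}{5KB\log^4T}\Big\}\quad\text{(chosen audits)}.$$

To update a context $x$ after phase $j$, number the rounds of that phase $1,\dots,n$, where $n=n_j$. Append $x_{n+1}=x$ as a discarded round. For a level $\ell$ and an arm $a$, put $\Delta=\Delta_\ell$ and $\lambda=d\Delta/B$, and compute the following.

**The core.** Let $I=\{t\le n+1:\ell_j(x_t)=\ell,\ a\in A_j(x_t)\}$. For $E\subseteq I$, put $G_E=T^{-4}\mathbf I+\sum_{t\in E}x_tx_t^\top$. Call $E$ *self-bounded* if $x_t^\top G_E^{-1}x_t\le\lambda$ for all $t\in E$. Unions of self-bounded sets are self-bounded, so there is a largest one, the *core* $\mathcal C$. Write $G=G_{\mathcal C}$.

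Let $O\subseteq\mathcal C$ be the kept rounds in which $a$ was played. Given the contexts, each $t\in\mathcal C$ belongs to $O$ independently with probability $q_t=1/(2|A_j(x_t)|)\ge1/(2K)$.

**The audit estimate.** For $t\in\mathcal C$, put
$$\tilde R_t=\sum_{t'\in O,\ t'\text{ audited}}\frac{z_{t'}}{p_\ell q_{t'}}\,x_t^\top G^{-1}x_{t'},\qquad w=8\sqrt{2K\lambda\log T/p_\ell}.$$

**The trimmed tournament.** Let $\mathcal G$ be a $1/T$-net of the ball of radius $T$, with $|\mathcal G|\le(3T^2)^d$. Write $g_t=g^\top x_t$. Put $s=\lceil12\mu n\log T\rceil$. Let $\mathcal U$ consist of $\emptyset$ and all sets $\{t\in O:x_t\in U\}$, $U\in\mathcal H$, that have at most $s$ elements. Let $\psi$ clip a real number to $[-\Delta,\Delta]$.

A *candidate* is a pair $h=(g,U)\in\mathcal G\times\mathcal U$. The evidence against $h$ and for $h'=(g',U')$ is
$$\mathrm{Duel}(h,h')=\sum_{t\in O\setminus(U\cup U')}\psi(g'_t-g_t)\Big(y_t-\frac{g_t+g'_t}{2}\Big).$$
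This function is antisymmetric. Let $\hat h=(\hat g,\hat U)$ minimize $\max_{h'}\mathrm{Duel}(h,h')$, with ties in $\hat g$ broken by a fixed order on $\mathcal G$.

**Clipping.** Obtain $\hat R_t$ by projecting $\hat g_t$ onto $[\tilde R_t-w,\tilde R_t+w]$ and then onto $[0,1]$. Skip the first projection if $w\ge1$.

> **Algorithm 1 (TACE).** Start with $\ell_0\equiv0$ and all arms active. After phase $j$, define $\ell_{j+1}(x)$ and $A_{j+1}(x)$ as follows, where $\ell=\ell_j(x)$.
>
> 1. For each $a\in A_j(x)$, compute the core for $(\ell,a)$.
> 2. If $n+1$ is missing from any of these cores, $x$ *stays*: its level and active arms do not change.
> 3. Otherwise $x$ is *promoted* to level $\ell+1$. Compute $\hat R_{n+1}$ for each active arm, and retain the arms whose estimate is within $2\Delta_\ell$ of the largest.

## 5 Theoretical Analysis

A direct union bound over trimming sets would charge the full complexity $V$ and give regret $\sqrt{VT}$. We reduce this charge in two ways. The function $\psi$ limits the influence of the few trimmed points. The core prevents a linear function from concentrating on them. These two effects give the two branches of $\Phi$.

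### 5.1 Assumptions

**Assumption 1 (Known class).** The instance is $(\mathcal H,\mu,\epsilon)$-admissible, and the agent knows $\mathcal H,\mu,\epsilon,p$ and $T$.

**Assumption 2 (Normalization).** $B$ is an integer with $\sqrt{dT}\le B\le T$, and $\mu\ge\sqrt{d/T}$.

Assumption 2 costs nothing. Raising $\mu$ to $\sqrt{d/T}$ at most doubles $\Psi$, and a regret bound above $T$ is trivial. The assumption gives $s\ge\mu n\ge d$. We write $\lesssim$ for an inequality up to a power of $\log T$ and a factor that depends only on $K$.

### 5.2 Accuracy of the Trimmed Tournament

Fix a phase $j$ that ends before round $T$, the history before it, a level $\ell\le j$ and an arm $a$. Then $n+1\le T$ and $n\Delta\ge B$.

For the analysis, generate round $n+1$ like the others, with its own action, feedback and coin. Apply the construction of Section 4 to all $n+1$ rounds. Put
$$R_t=R^*(x_t,a),\qquad e_t=|\hat R_t-R_t|,\qquad \bar w=\min\{1,2w\},\qquad V'=\min\{V,s\}.$$

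**Lemma 3 (The price of trimming).** *With probability $1-O(1/T)$, we have $e_t\le\bar w$ for all $t\in\mathcal C$, and*
$$\sum_{t\in\mathcal C}e_t\mathbf 1\{e_t>\Delta\}\ \lesssim\ \frac d\Delta+n\epsilon+s\bar w+\min\Big\{\sqrt{sV'},\ \frac{\lambda sV'}{\Delta}\Big\}.$$

*Proof.* By a Chernoff bound, at most $s$ contexts lie in $U_1$, except with probability $2^{-s}\le1/T$. Condition on such contexts. The core is now fixed. All the concentration bounds below hold together with probability $1-O(1/T)$.

**Audits.** Put $\nu=2K\lambda/p_\ell$. For $t\in\mathcal C$, the estimate $\tilde R_t$ is a sum of independent terms indexed by $t'\in\mathcal C$. Each term has range at most $\nu$, because $|x_t^\top G^{-1}x_{t'}|\le\lambda$. The total variance is at most
$$\frac{2K}{p_\ell}\sum_{t'\in\mathcal C}(x_t^\top G^{-1}x_{t'})^2\le\frac{2K}{p_\ell}\,x_t^\top G^{-1}x_t\le\nu .$$
The mean is $R_t-T^{-4}x_t^\top G^{-1}\theta_a$, which is within $\sqrt\lambda/T$ of $R_t$. If $w<1$, Bernstein's inequality gives, for all $t\in\mathcal C$,
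$$|\tilde R_t-R_t|\le\sqrt{6\nu\log T}+2\nu\log T+\sqrt\lambda/T\le w .$$
So every interval we project onto contains $R_t$, and
$$e_t\le\min\{\bar w,\ |\hat g_t-R_t|\}. \tag{7}$$

**Subsampling.** Fix nonnegative numbers $(f_t)_{t\in\mathcal C}$. By the multiplicative Chernoff bound, with probability $1-\delta$,
$$\sum_{t\in\mathcal C}f_t\le4K\sum_{t\in O}f_t+16K\log(1/\delta)\max_tf_t. \tag{8}$$
We apply this to two vectors $f$ for each $g\in\mathcal G$, so $\log(1/\delta)\lesssim d$.

**Noise.** Let $g^*\in\mathcal G$ be nearest to $\theta_a$, and let $U^*=\{t\in O:x_t\in U_1\}$. Then $h^*=(g^*,U^*)$ is a candidate. For any candidate $h=(g,U)$, write $v_t=g_t-g^*_t$ and $\psi_t=\psi(v_t)$, and define
$$H(h)=\sum_{t\in O\setminus(U\cup U^*)}\psi_tv_t,\qquad N(h)=\sum_{t\in O\setminus(U\cup U^*)}\psi_t\eta_t,\qquad \psi_{\max}=\max_{t\in\mathcal C}|\psi_t| .$$
Note that $\psi_t^2\le\psi_tv_t$. Sauer's lemma and the size limit $s$ give $\log|\mathcal U|\lesssim V'$.

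Given the actions and coins, the $\eta_t$ are independent, centered and sub-Gaussian. A union bound over all candidates gives
$$N\lesssim\sqrt{(d+V')H}. \tag{9}$$
We can also write $N$ as a sum over $O\setminus U^*$ minus a sum over $U\setminus U^*$. The first sum does not depend on $U$, so it needs a union bound over $\mathcal G$ only. Its squared coefficients total at most $H+s\psi_{\max}^2$. The second sum has at most $s$ terms. Hence
$$N\lesssim\sqrt{dH}+\psi_{\max}\sqrt{s(d+V')}. \tag{10}$$

**Leverage.** Let $v_{\max}=\max_{t\in\mathcal C}|v_t|$. Since the core is self-bounded,
$$v_{\max}^2\le\lambda\|g-g^*\|_G^2\le\lambda\Big(1+\sum_{t\in\mathcal C}v_t^2\Big).$$
If $v_{\max}>0$, multiply by $(\psi_{\max}/v_{\max})^2\le1$ and use $|v_t|\psi_{\max}/v_{\max}\le|\psi_t|$. This gives $\psi_{\max}^2\le\lambda(1+\sum_{t\in\mathcal C}\psi_t^2)$, which also holds when $v_{\max}=0$.

Apply (8) to $f_t=\psi_t^2$. Since $\sum_{t\in O}\psi_t^2\le H+2s\psi_{\max}^2$ and $s\ge d$, we obtain
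$$\psi_{\max}^2\le\kappa\lambda\,(1+H+s\psi_{\max}^2) \tag{11}$$
for a deterministic $\kappa$ with $1\le\kappa\lesssim1$.

We claim that every candidate satisfies $N\le H/4+\Gamma_0$, where
$$\Gamma_0\lesssim d+\min\{\Delta\sqrt{sV'},\ \lambda sV'\}.$$
Each of the following cases ends with the AM–GM inequality.

- *The bound $d+\Delta\sqrt{sV'}$.* If $V'\le d$, use (9). Otherwise use (10) with $\psi_{\max}\le\Delta$.
- *The bound $d+\lambda sV'$.* If $\kappa\lambda s>\frac12$, use (9) and $V'\lesssim\lambda sV'$. Otherwise (11) gives $\psi_{\max}^2\le2\kappa\lambda(1+H)$, which we substitute into (10).

**The tournament.** For $t\in O\setminus U^*$ we have $|y_t-g_t^*-\eta_t|\le\epsilon+1/T$. Put $\Gamma=\Gamma_0+2n\Delta\epsilon+1$. For every candidate $h$,
$$\mathrm{Duel}(h^*,h)\le N(h)-\tfrac12H(h)+2n\Delta\epsilon+1\le\Gamma-\tfrac14H(h).$$
So the worst duel of $h^*$ is at most $\Gamma$, and the same holds for the minimizer $\hat h$. By antisymmetry,
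$$\Gamma\ge\mathrm{Duel}(\hat h,h^*)\ge\tfrac14H(\hat h)-\Gamma .$$
Thus $H(\hat h)\le8\Gamma$.

**From $H$ to large errors.** Put $f_t(g)=\min\{\bar w,|g_t-R_t|\}\,\mathbf 1\{|g_t-R_t|>\Delta\}$. By (7), $e_t\mathbf 1\{e_t>\Delta\}\le f_t(\hat g)$.

We have $\Delta\ge B/n\ge2/T$. So $|g_t-R_t|>\Delta$ implies $|v_t|\ge|g_t-R_t|/2$, and hence $f_t(g)\le4\psi_tv_t/\Delta$. The at most $2s$ trimmed points contribute at most $\bar w$ each. Therefore
$$\sum_{t\in O}f_t(\hat g)\le32\Gamma/\Delta+2s\bar w .$$
Applying (8) to the vectors $f(g)$, and using $d\le s$, completes the proof. ∎

### 5.3 Regret Bound

**Theorem 4 (Upper bound).** *Under Assumptions 1 and 2, TACE with $B=\lceil\Psi\rceil$ has latent regret $\lesssim\Psi$ in both audit models. With chosen audits, it requests at most $pT$ audits in expectation.*

*Proof.* If $x$ is promoted from level $\ell$ after phase $j$, let $e$ be the largest estimation error among its active arms, and put $\mathrm{err}_j(x)=e\,\mathbf 1\{e>\Delta_\ell\}$. If $x$ stays, put $\mathrm{err}_j(x)=0$. Expectations below are over the run and a fresh context $x\sim\mathcal D$.

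**Step 1: The regret of an active arm.** Consider a promotion from level $\ell$. If $e\le\Delta_\ell$, the best active arm survives. In any case the arm with the largest estimate survives, and it is within $2e$ of the best active arm. So the best active reward falls by at most $2\,\mathrm{err}_j(x)$.

Every survivor is within $2\Delta_\ell+2e\le8\Delta_{\ell+1}+2\,\mathrm{err}_j(x)$ of the best previously active arm. Applying this at the latest promotion gives, for all $a\in A_j(x)$,
$$\max_{a'}R^*(x,a')-R^*(x,a)\le8\Delta_{\ell_j(x)}+2\sum_{i<j}\mathrm{err}_i(x). \tag{12}$$
At level $0$ this bound is trivial.

**Step 2: Few contexts stay.** Start from $E=I$, and repeatedly delete an index $t$ with $x_t^\top G_E^{-1}x_t>\lambda$. Each deletion multiplies $\det G_E$ by $1-x_t^\top G_E^{-1}x_t\le e^{-\lambda}$. Also $\det G_I/\det G_\emptyset\le T^{6d}$. The process ends at a self-bounded set, so
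$$|I\setminus\mathcal C|\le6d\log T/\lambda=6B\log T/\Delta_\ell .$$
The core treats the $n_j+1$ contexts symmetrically. Hence a fresh context is at level $\ell$ and stays with probability at most $6KB\log T/(n_j\Delta_\ell)$.

Put $c_j=n_j\,\mathbb E\Delta_{\ell_j(x)}$, so $c_0=B$. Phase lengths double and a promotion halves $\Delta$, so
$$c_{j+1}\le c_j+6KB(j+1)\log T .$$
There are at most $\log_2T$ phases. Summing gives
$$\sum_jc_j\le5KB\log^4T. \tag{13}$$
By the definition of $p_\ell$, this also proves the claim about the number of chosen audits.

**Step 3: Estimation errors are small.** Define the *audit resolution*
$$r=\min\Big\{1,\frac{d}{pB}\Big\}\quad\text{(random audits)},\qquad r=\min\Big\{1,\sqrt{\frac d{pT}}\Big\}\quad\text{(chosen audits)}.$$
Fix $j,\ell,a$. In the experiment of Section 5.2, put $F_t=e_t\mathbf 1\{e_t>\Delta\}$ for $t\in\mathcal C$, and $F_t=0$ otherwise. The variables $F_1,\dots,F_{n+1}$ are exchangeable.

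Round $n+1$ is discarded with probability $\frac12$, and the experiment then coincides with the update at a fresh context. So the contribution of $(\ell,a)$ to $\mathbb E\,\mathrm{err}_j(x)$ is at most
$$2\,\mathbb EF_{n+1}=\frac{2}{n+1}\,\mathbb E\sum_tF_t .$$
The failure event of Lemma 3 adds $O(1/T)$ to this quantity. Outside that event, every $F_t$ vanishes if $\bar w\le\Delta$.

Suppose instead that $\Delta<\bar w$. We claim that $\bar w\lesssim r$.

- For random audits, $w^2\lesssim d\Delta/(pB)$. Since $\Delta<2w$, this gives $w\lesssim d/(pB)$.
- For chosen audits, $w^2\lesssim d\Delta/B+d/(pT)$. This gives $w\lesssim d/B+\sqrt{d/(pT)}$, and $d/B\le\sqrt{d/T}$.

It follows that $1/n\le\Delta/B\lesssim r/B$. Now divide the bound of Lemma 3 by $n$, and use $s\lesssim\mu n$, $\lambda/\Delta=d/B$ and $F_t\le\bar w$. Summing over $\ell$ and $a$,
$$\mathbb E\,\mathrm{err}_j(x)\lesssim\frac dB+\min\Big\{r,\ \epsilon+\mu r+\min\Big\{\mu,\ \frac{\mu dV}{B},\ \sqrt{\frac{\mu Vr}{B}}\Big\}\Big\}. \tag{14}$$

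**Step 4: Combine.** By (12)–(14) and $dT/B\le B$, the latent regret is
$$\lesssim\ B+\min\Big\{Tr,\ \ \epsilon T+\mu Tr+\min\Big\{\mu T,\ \frac{dW^2}{B},\ W\sqrt{\frac{Tr}{B}}\Big\}\Big\}. \tag{15}$$
In both audit models, $Tr\le B\,(S/B)^{1/\gamma}$. Since $B\ge\Psi$, one of three cases holds.

- If $B\ge S$, then $Tr\le B$.
- If $B\ge\epsilon T+\mu T$, then $r\le1$ shows that (15) is $O(B)$.
- If $B\ge\epsilon T+\mu^\gamma S+\Phi$, then $\mu Tr\le B$. When $\Phi=\sqrt d\,W$, we have $dW^2/B\le B$. Otherwise $B^{1+2\gamma}\ge SW^{2\gamma}$, so $W\sqrt{Tr/B}\le W(S/B)^{1/(2\gamma)}\le B$.

In every case the regret is $\lesssim B$. ∎

**Tightness.** Theorems 1 and 4 give $\mathcal R^*=\tilde\Theta(\Psi)$ for every fixed $K$, uniformly in all the other parameters.

The method also handles committees in which no member is reliable on most contexts. Here $\mu$ bounds only the probability of the contexts that lack an honest majority.

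**Proposition 5 (Rare hostile majorities).** *Let the regions $U_i\in\mathcal H$ have arbitrary probabilities. Suppose that the set of contexts lying in at least $M/2$ of them has probability at most $\mu$. Then a variant of TACE has latent regret*
$$\lesssim\ \sqrt{(d+MV)T}+\min\big\{S,\ \epsilon T+\min\{\mu T,\mu^\gamma S\}\big\}.$$

*Proof.* A candidate now consists of $g\in\mathcal G$ and, for each evaluator, a distrusted set of rounds. Each such set is empty or a trace of $\mathcal H$ on $O$. The trimmed set $U$ contains the rounds in which at least $M/2$ evaluators are distrusted, and we require $|U|\le s$.

At a round trimmed by neither of two candidates, both trust a strict majority. Their duel uses the report of the first evaluator trusted by both, so it remains antisymmetric. In any duel with the true candidate, that report has bias at most $\epsilon$.

The logarithm of the number of candidates is $\lesssim d+MV$, so (9) holds with $MV$ in place of $V'$. Using (9) alone gives $\Gamma_0\lesssim d+MV$. The remaining steps are unchanged, and they yield (15) with $MVT/B$ in place of the innermost minimum. Take $B$ to be the claimed bound, rounded up. ∎

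## 6 Consequences

We report no experiments. This section describes what the rate says about auditing, taking $\epsilon=0$ for clarity.

### 6.1 Half-Spaces

By (5), $\Phi\le\max\{\mu^\gamma S,\sqrt{VT}\}$. So when $V=O(d)$, the term $\Phi$ is dominated by the others. The regions in cases (ii) and (iii) of Theorem 1 are a fixed half-space on the support of $\mathcal D$. The minimax regret for half-space regions is therefore
$$\tilde\Theta\Big(\sqrt{dT}+\min\big\{\mu T,\ \mu^\gamma\sqrt{dT/p}\big\}\Big).$$
Revealing the regions to the agent would not improve this rate. By Proposition 5, the same rate holds for a committee of fixed size whose honest majority fails with probability $\mu$.

Suppose that lies are frequent enough to matter, so $\mu\gg\sqrt{d/T}$. Up to logarithms, regret $\sqrt{dT}$ is then attainable exactly when $p\ge\mu$ for random audits, and exactly when $p\ge\mu^2$ for chosen audits. Neither threshold involves $d$ or $T$.

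### 6.2 The Price of Complexity

Let $\mu\ge1/d$ and $T\ge d/(p\mu^2)$. Up to logarithms, the minimax regret is $\sqrt{dT}$ plus the entry below.

| Complexity of the region | Random audits | Chosen audits |
|---|---|---|
| $V\le\mu^{2\gamma}d/p$ | $\sqrt{\mu dT/p}$ | $\mu\sqrt{dT/p}$ |
| $\mu^{2\gamma}d/p\le V\le d/(\mu p)$ | $\sqrt T\,(\mu Vd/p)^{1/4}$ | $\sqrt T\,(\mu V)^{1/3}(d/p)^{1/6}$ |
| $V\ge d/(\mu p)$ | $\sqrt{dT/p}$ | $\sqrt{dT/p}$ |

In the middle range, the exponent of $V$ and the exponent of $1/p$ are both smaller than the $\frac12$ in the bound of [1]. When $\mu<1/d$, the branch $\sqrt{\mu dVT}$ of $\Phi$ gives one more regime.

### 6.3 Limitations

TACE searches over a net and over traces of $\mathcal H$, so it does not run in polynomial time. It must be given $\mathcal H$ and bounds on $\mu$ and $\epsilon$. We have not optimized the dependence on $K$ or the logarithms.

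The lower bound on $\Phi$ is a worst case over classes of VC dimension $V$, and particular classes may be easier. It also uses evaluators who all give the same report. For the committees of Proposition 5, we prove tightness only when $MV=O(d)$.

## 7 Conclusion

We determined the minimax regret of linear contextual social bandits in terms of how rare the lies are, how complex their region is, and how often the agent is audited. If the region is unstructured, the agent can do no better than the cheaper of tolerating the lies and ignoring the evaluators. If it is simple, the audit-only regret is multiplied by $\sqrt\mu$ under random audits and by $\mu$ under chosen audits. Formula (1) gives every case in between.
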